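# Sparsity of Optimal Transport With Tempered Exponential Measures: All Patterns and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport with tempered exponential measures (TEMs) was proposed by Amid, Nielsen, Nock and Warmuth as a way to control the support of a transport plan through the signs of an explicit cost matrix. Their sparsity theorem gives necessary conditions on single entries and on $2\times2$ submatrices. In this paper, we replace it with a complete characterization: a signed support occurs at a global optimum of some instance if and only if it avoids three kinds of cycles. This gives the exact maximal support size for every sign pattern. It also shows that one claim of the earlier theorem, that negative entries always carry mass, holds for all costs precisely when the marginals are non-degenerate. Finally, for i.i.d. uniform costs and uniform marginals, we show that the optimal support equals the set of negative entries above a sharp density threshold $C_t\log n/n$, with an explicit constant $C_t>1$.

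## 1 Introduction

The regularizer of an optimal transport (OT) problem largely decides what its solution looks like. Without regularization, an $n\times n$ problem has an optimal plan with at most $2n-1$ non-zero entries. With entropic regularization, all $n^2$ entries are non-zero (Cuturi 2013). Applications often call for something in between, preferably with a support that can be read off the data.

Amid et al. (2023) obtain such a model from TEMs. Their regularized measured cost reduces to a transport problem with a signed cost matrix $\mathbf M'$, whose negative entries attract mass and whose positive entries repel it. Their Theorem 1 states that negative entries lie in the support, and it constrains two kinds of $2\times2$ configurations. It gives no general bound on the size of the support, does not say which supports occur, and does not say when the support is the one designed through the signs. These questions are delicate because the objective is convex in some entries and concave in the others.

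We address all three.

- **All patterns.** Three kinds of cycles are forbidden at every local minimizer. Conversely, every signed support that avoids them belongs to the unique *global* minimizer of some instance (Theorem 1). The $2\times2$ statements of Amid et al. follow from cycles of length four, and their inequality becomes an identity. Their claim on negative entries needs a hypothesis, which we identify exactly (Corollary 1).
- **Support size.** At most $2n-1$ positive entries carry mass, and we determine the exact maximum for every sign pattern (Corollary 2).
- **A sharp threshold.** For random costs, we find the regularization strength at which the optimal support becomes exactly the set of negative entries (Theorem 2).

The proofs are collected in the appendix.

## 2 Definitions

### Optimal Transport in the Simplex

Let $n\ge2$, let $\mathbf M\in\mathbb R_+^{n\times n}$ be a cost matrix, and let $\mathbf r,\mathbf c$ be probability vectors with positive entries. The transport polytope is
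$$U_n(\mathbf r,\mathbf c)=\{\mathbf P\ge0:\ \mathbf P\mathbf 1=\mathbf r,\ \mathbf P^\top\mathbf 1=\mathbf c\}.$$
A *line* is a row or a column, and $V$ is the set of the $2n$ lines. We view a *cell* $e=(i,j)$ as the edge joining row $i$ to column $j$. A set of cells is then a bipartite graph on $V$.

### Tempered Exponential Measures

Fix $t\in[0,1)$ and put
$$\alpha=\frac1{2-t}\in[\tfrac12,1),\qquad q=\frac1{1-\alpha}=\frac{2-t}{1-t}\ge2 .$$
A tilde denotes the entrywise power $\alpha$, so $\tilde{\mathbf P}=\mathbf P^\alpha$ is the TEM with co-density $\mathbf P$. Its tempered relative entropy to the independence table is
$$D_t(\tilde{\mathbf P}\|\tilde{\mathbf r}\tilde{\mathbf c}^\top)=\frac1{1-t}\Big(1-\sum_{ij}\tilde P_{ij}(\tilde r_i\tilde c_j)^{1-t}\Big).$$
For $\lambda>0$, the *regularized measured cost* is the minimum of $\langle\tilde{\mathbf P},\mathbf M\rangle+\lambda^{-1}D_t(\tilde{\mathbf P}\|\tilde{\mathbf r}\tilde{\mathbf c}^\top)$ over $\mathbf P\in U_n(\mathbf r,\mathbf c)$. As Amid et al. (2023) observe, this is equivalent to
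$$\min_{\mathbf P\in U_n(\mathbf r,\mathbf c)}\ \sum_eM'_eP_e^\alpha,\qquad M'_{ij}=\lambda M_{ij}-\frac{(r_ic_j)^{1-\alpha}}{1-t}.\tag{1}$$
A cell is *negative* or *positive* according to the sign of $M'_e$. We write $N$ for the set of negative cells, $S$ for the support of a plan, and $T$ for the set of positive cells in $S$.

## 3 Related Work

The closest result is Theorem 1 of Amid et al. (2023). It makes three assertions about an optimal plan of (1).

- (A) $N\subseteq S$.
- (B) If $(i,l),(k,j)$ are negative and $(i,j),(k,l)$ are positive, then $P_{ij}P_{kl}=0$.
- (C) If $(i,l),(k,j),(k,l)$ are negative and $(i,j)\in T$, then
$$\tilde P_{kl}^{1-t}\le\frac{|M'_{kl}|}{|M'_{ij}|+|M'_{il}|+|M'_{kj}|}\max\{\tilde P_{ij},\tilde P_{il},\tilde P_{kj}\}^{1-t}.$$

We know of no later refinement of this theorem.

Much more is known for convex regularizers, including Tsallis and quadratic ones (Muzellec et al. 2017; Blondel, Seguy, and Rolet 2018). Recent work gives sharp estimates on how their supports concentrate around a Monge map in Euclidean space (González-Sanz and Nutz 2024; Wiesel and Xu 2024; González-Sanz, Gvalani, and Koch 2026). These results concern convex problems and do not cover (1).

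At the other extreme, when all cells are positive, (1) is a concave-cost flow problem. The same functional appears in ramified transport (Xia 2008), and it is classical that such problems have acyclic optima (Zangwill 1968). The necessity half of our Theorem 1 uses the same device of pushing mass around a cycle, which Amid et al. also use on cycles of length four. The main content of the theorem is its converse.

For random instances, Duan, Lyu, and Powell (2026) study Sinkhorn rescalings of random matrices. Our proof of Theorem 2 borrows the leave-one-out method from the entrywise analysis of ranking and spectral estimators (Chen et al. 2019; Abbe et al. 2020).

## 4 Sparsity Patterns With TEMs

### A Complete List of Obstructions

**Definition 1.** An *exchange* for $S$ is a cycle whose cells are placed alternately in two sets $Z^+$ and $Z^-$, with $Z^-\subseteq S$. It is *forbidden* if one of the following holds:

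- (F1) $Z^+\setminus S$ is non-empty and consists of negative cells;
- (F2) $Z^+\subseteq N$ and $Z^-\subseteq T$;
- (F3) $Z^+\cup Z^-\subseteq T$.

These conditions depend only on $S$ and on the signs of the cells.

**Theorem 1.** *Let $t\in[0,1)$ and $\lambda>0$.*

1. *The support $S$ of a local minimizer $\mathbf P$ of (1) has no forbidden exchange. Moreover, every exchange contained in $S$ satisfies*
$$\sum_{e\in Z^+}\frac{M'_e}{\tilde P_e^{1-t}}=\sum_{e\in Z^-}\frac{M'_e}{\tilde P_e^{1-t}}.\tag{2}$$
2. *Conversely, give each cell a sign $+$ or $-$, and let $S$ be a set of cells that meets every line and has no forbidden exchange. Then there are positive marginals $\mathbf r,\mathbf c$ and a positive matrix $\mathbf M$ such that $\mathbf M'$ has the given signs and (1) has a unique global minimizer, whose support is $S$.*

Part 1 allows zero entries in $\mathbf M'$. Part 2 concerns patterns without zeros, which is the generic case: for given $\mathbf M,\mathbf r,\mathbf c$, zeros occur for at most $n^2$ values of $\lambda$. Among such patterns, local and global minimizers have the same possible signed supports, and these do not depend on $t$.

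Long cycles cannot be left out of the list. If all cells are positive and $S$ is a cycle through all lines, then every forbidden exchange has length $2n$.

Assertion (B) is the case of (F2) of length four. In the configuration of (C), either $P_{kl}=0$, or the exclusion of (F1) puts all four cells in $S$. In the latter case, (2) reads
$$\frac{|M'_{kl}|}{\tilde P_{kl}^{1-t}}=\frac{|M'_{ij}|}{\tilde P_{ij}^{1-t}}+\frac{|M'_{il}|}{\tilde P_{il}^{1-t}}+\frac{|M'_{kj}|}{\tilde P_{kj}^{1-t}},$$
and (C) follows by replacing the denominators on the right with their maximum.

### Negative Costs Do Not Always Force Transport

Assertion (A) is false without a further hypothesis. Take $t=0$, $\lambda=1$, $\mathbf r=\mathbf c=(\frac12,\frac12)$ and
$$\mathbf M=\begin{pmatrix}0&1/4\\1&0\end{pmatrix},\qquad\text{so that}\qquad\mathbf M'=\begin{pmatrix}-1/2&-1/4\\1/2&-1/2\end{pmatrix}.$$
With $x=P_{12}=P_{21}$, the objective is $\frac14\sqrt x-\sqrt{1/2-x}$, which is increasing. Hence $P_{12}=0$ at the optimum, although $M'_{12}<0$. The earlier proof relies on Lagrange multipliers in the variables $\tilde{\mathbf P}$, and these need not exist when $S$ is disconnected. The correct statement is as follows.

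**Corollary 1.** *At a local minimizer, a negative cell belongs to $S$ if and only if its row and column lie in the same connected component of $S$. For fixed $\mathbf r,\mathbf c$, assertion (A) holds for all $\mathbf M\ge0$ and all optimal plans if and only if there are no non-empty proper subsets $I,J\subset\{1,\dots,n\}$ with $\sum_{i\in I}r_i=\sum_{j\in J}c_j$.*

### The Size of the Support

Let $\deg^+(v)$ be the number of positive cells in line $v$.

**Corollary 2.** *Suppose that $\mathbf M'$ has no zero entry and at least one positive entry. Then every local minimizer satisfies*
$$|S\setminus N|\ \le\max_{(i,j)\text{ positive}}\big(\deg^+(i)+\deg^+(j)-1\big)\ \le\ 2n-1 .$$
*For every such sign pattern, there is an instance whose unique global minimizer has $N\subseteq S$ and attains the first bound.*

## 5 Exact Supports for Random Costs

### The Threshold

In general, the support can differ from $N$ in both directions. We now ask when the two typically coincide. Let the $M_{ij}$ be independent and uniform on $[0,1]$, as in the experiments of Amid et al., and let $\mathbf r=\mathbf c=\mathbf 1/n$. Then
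$$M'_{ij}=\lambda\Big(M_{ij}-\frac dn\Big),\qquad d=\frac{n^{t/(2-t)}}{(1-t)\lambda}.$$
For $d\le n$, the parameter $d$ is the expected number of negative cells in a line. Define $C_t$ by
$$\frac1{C_t}=2\max_{\theta\ge0}\Big\{\int_0^1\big(1-e^{-\theta b^q}\big)\,db-\frac{\theta}{2^q(q+1)}\Big\}.\tag{3}$$
Numerically, $C_0\approx2.03$. We write *whp* for "with probability tending to one as $n\to\infty$", with $t$ fixed.

**Theorem 2.** *For every $t\in[0,1)$, we have $1<C_t<\infty$. Let $C>0$ be a constant.*

1. *If $C>C_t$ and $d\ge C\log n$, then whp problem (1) has a unique global minimizer, and its support is exactly $N$.*
2. *If $C<C_t$ and $d=C\log n$, then whp no global minimizer has support $N$.*

### Interpretation of the Constant

The set $N$ contains a perfect matching, and so supports a feasible plan, whp once $d\ge(1+\varepsilon)\log n$ (Erdős and Rényi 1964). Since $C_t>1$, feasibility is not what determines the threshold.

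The obstruction is a row and a column whose negative entries are unusually weak and which meet in a cheap positive cell. Sending mass through that cell then pays off. The most likely such pairs are those in which each of the two lines has $2^{-q}$ times the typical value of $\sum_e[-M'_e]_+^q$, the sum being over the line. Formula (3) is their large-deviation rate.

### Consequences for Algorithms

Above the threshold, the non-convex problem (1) is solved whp by restricting it to the cells of $N$, where it is strictly convex.

Amid et al. approximate (1) by Sinkhorn balancing of a seed matrix whose support is $N$. By Theorem 2, this seed has whp the exact optimal support above the threshold. Below it, whp no plan that is diagonally equivalent to the seed is optimal.

## 6 Conclusions

We characterized the signed supports of the regularized measured cost and located the threshold at which the signs alone give the support of a random instance. Two questions remain open: which patterns survive when $\mathbf M$ must be a distance matrix, and what happens at $C=C_t$.

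# Appendix

## A A Primer on Exchanges

For a real matrix $\mathbf a$, write $F_{\mathbf a}(\mathbf P)=\sum_ea_eP_e^\alpha$.

**Normalization.** Since $F_{\mathbf a}$ is homogeneous, we may work with marginals of any total mass. Given normalized marginals, the matrix
$$M_{ij}=\lambda^{-1}\Big(\varepsilon a_{ij}+\frac{(r_ic_j)^{1-\alpha}}{1-t}\Big)$$
is positive for small $\varepsilon>0$ and gives $\mathbf M'=\varepsilon\mathbf a$. To construct an instance of (1), it therefore suffices to specify positive marginals and an arbitrary real matrix $\mathbf a$.

The first lemma is the standard decomposition of a circulation into cycles.

**Lemma 1.** *If $\mathbf X,\mathbf P\ge0$ have the same line sums, then*
$$\mathbf P-\mathbf X=\sum_m\delta_m\big(\mathbf 1_{Z_m^+}-\mathbf 1_{Z_m^-}\big),\qquad\delta_m>0,$$
*for finitely many exchanges for the support of $\mathbf X$, with $P_e>X_e$ on each $Z_m^+$ and $P_e<X_e$ on each $Z_m^-$.*

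*Proof.* Every non-zero line of $\mathbf P-\mathbf X$ has entries of both signs. Walk from rows to columns along positive entries and back along negative ones, until a line repeats. Subtract the resulting signed cycle, weighted by its smallest absolute entry. This removes a non-zero entry and reverses no sign, so we can iterate. ∎

**Lemma 2.** *If there is no exchange of type (F2), then there is a bijection $\ell:V\to\{1,\dots,2n\}$ with $\ell(i)>\ell(j)$ for $(i,j)\in T$ and $\ell(i)<\ell(j)$ for $(i,j)\in N$.*

*Proof.* Orient $T$ from rows to columns and $N$ from columns to rows. A directed cycle would be an exchange of type (F2). So the lines can be numbered in such a way that every arc goes down. ∎

## B Proofs for Section 4

### Proof of Theorem 1, Part 1

For an exchange, the plan $\mathbf P+\delta(\mathbf 1_{Z^+}-\mathbf 1_{Z^-})$ is feasible for small $\delta\ge0$. Let $f(\delta)$ be its cost.

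- In case (F1), $f(\delta)-f(0)=\delta^\alpha\sum_{e\in Z^+\setminus S}M'_e+O(\delta)$, which is negative for small $\delta>0$.
- In case (F2), every term of $f$ that depends on $\delta$ is strictly decreasing.
- In case (F3), both signs of $\delta$ are feasible and $f$ is strictly concave near $0$.

Each case contradicts local minimality. For an exchange contained in $S$, both signs of $\delta$ are feasible and $f$ is smooth, so $f'(0)=0$. This is (2), because $P_e^{1-\alpha}=\tilde P_e^{1-t}$. ∎

### Proof of Theorem 1, Part 2

We choose the dual potentials and the masses on two widely separated geometric scales. The convex terms then dominate the concave ones over the whole face of the polytope defined by $S$.

**Step 1: a scalar estimate.** For $x>0$ and $h\ge-x$, let
$$\psi(x,h)=x+\alpha h-x^{1-\alpha}(x+h)^\alpha,\qquad\mu(x,h)=\min\{|h|,h^2/x\}.$$
The ratio $\psi(1,h)/\mu(1,h)$ is continuous and positive on $[-1,\infty)\setminus\{0\}$. It tends to $\alpha(1-\alpha)/2$ at $0$ and to $\alpha$ at infinity. By homogeneity, there is $A=A(\alpha)\ge1$ such that
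$$A^{-1}\mu\le\psi\le A\mu.\tag{4}$$

**Step 2: the instance.** Take $\ell$ from Lemma 2, and set
$$K=2A^2n^5+2,\qquad L=nK^{2n},\qquad w_{ij}=K^{\ell(i)}-K^{\ell(j)}.$$
Define $X_{ij}=L^{\ell(i)}$ on $T$, $X_{ij}=1$ on $N\cap S$, and $X_{ij}=0$ outside $S$. The marginals are the line sums of $\mathbf X$, which are positive.

Put $a_e=w_eX_e^{1-\alpha}$ on $S$ and $a_e=-1$ on $N\setminus S$. On the remaining cells, put $a_e=B$, where $B=1+\sum_{e\in S\cup N}|a_e|$. Then $\mathbf a$ has the prescribed signs. We show that $\mathbf X$ is the unique minimizer of $F_{\mathbf a}$.

**Step 3: competitors supported in $S$.** Let $\mathbf P=\mathbf X+\mathbf h\ne\mathbf X$ be feasible and supported in $S$. The line sums of $\mathbf h$ vanish, so $\sum_ew_eh_e=0$. Therefore
$$F_{\mathbf a}(\mathbf P)-F_{\mathbf a}(\mathbf X)=\sum_{e\in N\cap S}|w_e|\,\psi(1,h_e)-\sum_{e\in T}w_e\,\psi(X_e,h_e).\tag{5}$$

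Since (F3) is excluded, $T$ is a forest. Hence $|T|<2n$, and every cycle in Lemma 1 meets $N\cap S$. Let $f\in N\cap S$ maximize $|h_f|$, and put $\delta=|h_f|>0$. The decomposition has no cancellation, so for every cell $e$,
$$|h_e|\le\sum_m\delta_m\le\sum_{e'\in N\cap S}|h_{e'}|\le n^2\delta.$$

Let $p$ be the value of $\ell$ on the row of $f$. Then $|w_f|\ge(K-1)K^p$. That row has total mass at most $nL^p$, so $\delta\le nL^p$.

We claim that every $e=(i,j)\in T$ satisfies
$$w_e\,\mu(X_e,\delta)\le K^p\mu(1,\delta).\tag{6}$$
If $\ell(i)\le p$, this follows from $w_e\le K^p$ and $X_e\ge1$. If $\ell(i)>p$, it follows from $w_e\le K^{2n}$ and
$$\mu(X_e,\delta)\le\frac{\delta^2}{L^{p+1}}\le\frac nL\min\{\delta,\delta^2\}=K^{-2n}\mu(1,\delta).$$

Now keep only the term $f$ in the first sum of (5). Using (4), (6) and $\mu(X_e,h_e)\le n^4\mu(X_e,\delta)$, we get
$$F_{\mathbf a}(\mathbf P)-F_{\mathbf a}(\mathbf X)\ge K^p\mu(1,\delta)\Big(\frac{K-1}A-2An^5\Big)>0 .$$

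**Step 4: all competitors.** Let $\mathbf P$ be any feasible plan, and let $\eta$ be its mass on the positive cells outside $S$. Decompose $\mathbf P-\mathbf X$ by Lemma 1. Since (F1) is excluded, every cycle that leaves $S$ increases a positive cell outside $S$. These cycles therefore have total weight at most $\eta$.

Dropping them gives a feasible plan $\mathbf P'$ supported in $S$, with $|P_e-P'_e|\le\eta$ for all $e$. The inequalities $|x^\alpha-y^\alpha|\le|x-y|^\alpha$ and $\sum x_e^\alpha\ge(\sum x_e)^\alpha$ give
$$F_{\mathbf a}(\mathbf P)-F_{\mathbf a}(\mathbf P')\ge\Big(B-\sum_{e\in S\cup N}|a_e|\Big)\eta^\alpha=\eta^\alpha .$$
With Step 3, this shows $F_{\mathbf a}(\mathbf P)\ge F_{\mathbf a}(\mathbf X)$. Equality forces $\eta=0$ and $\mathbf P=\mathbf P'=\mathbf X$. ∎

### Proof of Corollary 1

A negative cell outside $S$, together with a path in $S$ between its row and its column, would form an exchange of type (F1). This proves the first statement.

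The rows and the columns of a component of $S$ have equal total mass. So if no sets $I,J$ as in the statement exist, then $S$ is connected and $N\subseteq S$.

Suppose that such sets exist. Let $a_e=n^2+1$ on $I^c\times J$ and $a_e=-1$ elsewhere. Any plan puts the same mass $\eta$ on $I\times J^c$ as on $I^c\times J$, and these two blocks together cost at least $\eta^\alpha$. Empty both blocks, and restore the marginals by adding mass to $I\times J$ and $I^c\times J^c$. The added mass cannot increase the cost. Hence every optimal plan has $\eta=0$ and vanishes on the negative block $I\times J^c$. ∎

### Proof of Corollary 2

We may assume that $T\neq\emptyset$. Take $\ell$ from Lemma 2. Let $i_0$ be the row with the largest value of $\ell$, and $j_0$ the column with the smallest. For $(i,j)\in T$,
$$\ell(i_0)\ge\ell(i)>\ell(j)\ge\ell(j_0),$$
so the cells $(i,j_0)$, $(i_0,j)$ and $(i_0,j_0)$ are positive. Thus the forest $T$ touches at most $\deg^+(j_0)$ rows and $\deg^+(i_0)$ columns. This proves the bound.

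For sharpness, let $(i_0,j_0)$ be any positive cell. Let $T$ consist of all positive cells in row $i_0$ or column $j_0$, and put $S=N\cup T$. Then $S$ contains all of row $i_0$ and column $j_0$, so it meets every line.

Type (F1) is excluded because $N\subseteq S$, and type (F3) because $T$ is a tree. In an exchange of type (F2), the set $Z^-$ is a matching in $T$ with at least two cells. It must be $\{(i_0,l),(k,j_0)\}$ with $k\ne i_0$ and $l\ne j_0$. Then $Z^+$ contains the positive cell $(i_0,j_0)$, a contradiction. Part 2 of Theorem 1 now applies. ∎

## C Proof of Theorem 2

Put $\tau=d/n$ and $a_e=M_e/\tau-1$. After rescaling, we minimize $F=F_{\mathbf a}$ over doubly stochastic matrices. Almost surely, no $a_e$ is zero.

If $\tau\ge1$, all cells are negative. Then $F$ is strictly convex, and its minimizer has full support because any empty cell would lie on a four-cycle of type (F1). We assume $\tau<1$ from now on.

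Define
$$b_e=[-a_e]_+,\qquad\omega_e=\frac{(q+1)b_e^q}d,\qquad s_v=\sum_{e\ni v}\omega_e\quad(v\in V).$$
Each cell is negative with probability $\tau$, and in that case $b_e$ is uniform on $[0,1]$. Hence
$$0\le\omega_e\le\frac{q+1}d,\qquad\mathbb Es_v=1,\qquad\operatorname{Var}s_v\le\frac{q+1}d.$$
Two lines are *neighbors* if they meet in a negative cell. For $\mathbf z\in\mathbb R^V$ and $e=(i,j)$, write $z_e=z_i+z_j$. Let $H$ be the hyperplane of vectors in $\mathbb R^V$ whose row coordinates and column coordinates have the same sum. Unmarked norms are Euclidean, $n$ is large, and implied constants depend only on $t$ and $C$.

### The Rate Function

For $\theta,x\ge0$, let
$$\Lambda(\theta)=\int_0^1(1-e^{-\theta b^q})\,db,\qquad J(x)=\sup_{\theta\ge0}\Big\{\Lambda(\theta)-\frac{\theta x^q}{q+1}\Big\}.$$
Then $1/C_t=2J(1/2)$.

**Lemma 3.** *The function $J$ is continuous, convex and non-increasing, and it is positive exactly on $[0,1)$. Also $0<2J(1/2)<1$. If $s$ is a sum of $n-1$ independent copies of $\omega_e$, then*
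$$\Pr(s\le x^q)\le e^{1-dJ(x)}\qquad(x\ge0).\tag{7}$$
*If $d=C\log n$ and $x\in(0,1)$ is fixed, then $\Pr(s\le x^q)=n^{-CJ(x)+o(1)}$.*

*Proof.* The function $\sigma=(q+1)\Lambda'$ decreases strictly from $1$ to $0$. We have $J(0)=1$, and $J=0$ on $[1,\infty)$. For $x\in(0,1)$, the supremum is positive and is attained where $\sigma(\theta)=x^q$. At that point,
$$J'(x)=-\frac q{q+1}\,\theta x^{q-1}=-\frac q{q+1}\big(\theta^{q/(q-1)}\sigma(\theta)\big)^{(q-1)/q}.$$
The function
$$\theta^{1+1/q}\sigma(\theta)=(q+1)\int_0^{\theta^{1/q}}y^qe^{-y^q}dy$$
is increasing, and $q/(q-1)>1+1/q$. Since $\theta$ decreases with $x$, the derivative $J'$ is strictly increasing on $(0,1)$.

Both $J$ and $J'$ tend to $0$ as $x\uparrow1$. At $0$, continuity follows from lower semicontinuity and $J\le1$. So $J$ is convex on $[0,\infty)$ and strictly convex on $[0,1]$. In particular, $2J(1/2)<J(0)+J(1)=1$.

Next,
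$$\mathbb Ee^{-\theta ds/(q+1)}=(1-\tau\Lambda(\theta))^{n-1}\le e^{1-d\Lambda(\theta)},$$
and Markov's inequality gives (7).

For the lower bound, we use Cramér's change of measure. Fix $y\in(0,x)$ and $\theta$ with $\sigma(\theta)=y^q$, and tilt the law by $e^{-\theta ds/(q+1)}$. Under the tilted law, the terms remain independent, and $s$ has mean $y^q+o(1)$ and variance $O(1/d)$. For fixed $\varepsilon>0$, undoing the tilt gives
$$\Pr(|s-y^q|\le\varepsilon)\ge(1-o(1))\,(1-\tau\Lambda(\theta))^{n-1}e^{\theta d(y^q-\varepsilon)/(q+1)}\ge e^{-d(J(y)+\theta\varepsilon+o(1))}.$$
Let $\varepsilon\downarrow0$ and then $y\uparrow x$. ∎

### The Graph of Negative Cells

We use the discrete Cheeger inequality in the following form (Mohar 1989). Suppose that a graph on at least four vertices has maximum degree at most $\Delta$, and that every set $W$ of at most half the vertices has at least $\iota|W|$ outgoing edges. Then
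$$\sum_{\text{edges }uv}(f_u-f_v)^2\ge\frac{\iota^2}{2\Delta}\|\mathbf f\|^2\qquad\text{whenever }\sum_vf_v=0 .$$

**Lemma 4.** *Let $d\ge C\log n$ with $C>1$, and put $\Gamma=8(q+1)$. There is a constant $\gamma>0$ such that whp:*

- *(G1) every line $v$ has at most $8d$ neighbors, and $\gamma\le s_v\le\Gamma$;*
- *(G2) $\sum_v(s_v-1)^2\le n/\sqrt d$;*
- *(G3) $\sum_e\omega_eh_e^2\ge\gamma\|\mathbf h\|^2$ for all $\mathbf h\in H$.*

*Proof.* A line has more than $8d$ neighbors with probability at most $(e/8)^{8d}=o(1/n)$. This gives the upper bounds in (G1). Property (G2) follows from the variance bound and Markov's inequality.

Choose $\beta\in(0,1)$ and $\xi\in(0,1/8)$ such that $C'=(1-\beta)(1-3\xi)C>1$. Put $d'=(1-\beta)d$ and $\theta=\log(1/\xi)$. The cells with $b_e\ge\beta$ form a random bipartite graph with edge probability $d'/n$.

For a set $W$ of $m\le n$ lines, at least $mn(1-\frac m{2n})$ cells join $W$ to its complement. Let $Y$ count the edges among them. Markov's inequality applied to $e^{-\theta Y}$ gives
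$$\Pr\big(Y\le\xi d'm/\theta\big)\le\exp\Big(-d'm\Big[\Big(1-\frac m{2n}\Big)(1-\xi)-\xi\Big]\Big).$$
The bracket is at least $1-3\xi$ for $m\le2\xi n$, and at least $1/4$ for all $m\le n$. The sum of these probabilities over all non-empty $W$ is therefore at most
$$\sum_{m\ge1}(2n^{1-C'})^m+4^ne^{-\xi nd'/2}=o(1).$$

So whp this graph has $\iota\ge\xi d'/\theta$ and maximum degree at most $8d$. Its edges have $\omega_e\ge(q+1)\beta^q/d$. Taking $m=1$ gives the lower bound in (G1). Cheeger's inequality, applied to $\mathbf h$ with its column coordinates negated, gives (G3). ∎

### Uniform Control of the Potentials

The next lemma is the main step. We need it also for slightly reduced marginals, which leave room for mass on one positive cell.

**Lemma 5.** *Let $d\ge C\log n$ with $C>1$. There is a deterministic sequence $\varepsilon_n\to0$ such that the following holds whp, simultaneously for all cells $(i,j)$ and all $\delta\in[0,\frac12]$. Let $p_i=p_j=1-\delta$, and let $p_v=1$ on the other lines. Then there is $\mathbf z\in\mathbb R^V$ with $z_e>0$ on $N$ and*
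$$\sum_{e\in N,\ e\ni v}\omega_ez_e^{-q}=p_v,\qquad z_v\ge s_v^{1/q}-\tfrac12-\varepsilon_n\qquad(v\in V).\tag{8}$$

*Proof.* **Step 1: a truncated system.** Put $R=2(2\Gamma)^{1/q}+2$ and $\kappa=qR^{-q-1}$. Let $g(x)=x^{-q}$ on $(0,R]$, continued along its tangent for $x>R$. Then $g'\le-\kappa$ and $g(x)\ge-\kappa x$ on $(0,\infty)$.

Let $G$ be a primitive of $-g$, with $G=+\infty$ on $(-\infty,0]$. Note that $G(x)\to\infty$ as $x\downarrow0$. Define
$$\Phi(\mathbf z)=\langle\mathbf p,\mathbf z\rangle+\sum_{e\in N}\omega_eG(z_e).$$
On the event of Lemma 4, $\Phi$ is strongly convex on $H$. It is finite at $\frac12\mathbf 1\in H$ and blows up at the boundary of its domain, so it has a unique minimizer $\mathbf z$ on $H$.

The gradient at $\mathbf z$ is orthogonal to $H$. It also lies in $H$, because $\mathbf p\in H$ and each cell contributes equally to one row and one column. So it vanishes:
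$$\sum_{e\in N,\ e\ni v}\omega_eg(z_e)=p_v\qquad(v\in V).\tag{9}$$

**Step 2: leaving out one line.** For $v\in V$, define
$$\Psi_v(\mathbf y)=\sum_{u\ne v}y_u+\tfrac12\big(y_v-\tfrac12\big)^2+\sum_{e\in N,\ e\not\ni v}\omega_eG(y_e).$$
Let $\mathbf y^v$ be its minimizer on $H$ if there is a unique one, and $\frac12\mathbf 1$ otherwise. This vector does not depend on $\mathbf p$ and is independent of the cells in line $v$. Put
$$B_v=\{u:\ |y^v_u-\tfrac12|>d^{-1/8}\}.$$

Condition on the cells outside line $v$. If $|B_v|\le nd^{-1/5}$, the number of neighbors of $v$ in $B_v$ is binomial with mean at most $d^{4/5}$. It exceeds $k=d/\sqrt{\log d}$ with probability at most
$$(ed^{4/5}/k)^k=\exp\big(-(\tfrac15-o(1))\,d\sqrt{\log d}\big)=o(1/n).$$
So whp every $v$ with $|B_v|\le nd^{-1/5}$ has at most $k$ neighbors in $B_v$. We work on the intersection of this event with that of Lemma 4. The rest of the proof is deterministic and uniform in $\mathbf p$.

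By (G1),
$$\sum_{e\ni v}\omega_eh_e^2\le2\Gamma h_v^2+\frac{2(q+1)}d\|\mathbf h\|^2.$$
With (G3), this gives $\sum_{e\not\ni v}\omega_eh_e^2+2\Gamma h_v^2\ge\gamma\|\mathbf h\|^2/2$ for $\mathbf h\in H$. Thus $\Psi_v$ is strongly convex on $H$ with a constant modulus. It has a unique minimizer there, and
$$\|\mathbf y-\mathbf y^v\|=O(\|\nabla\Psi_v(\mathbf y)\|)\qquad\text{for all }\mathbf y\in H\text{ in its domain}.\tag{10}$$

The vector $\nabla\Psi_v(\frac12\mathbf 1)$ has coordinate $0$ at $v$ and $1-s_u+\omega_{uv}$ at $u\ne v$, where $\omega_{uv}=0$ for parallel lines. By (G1), (G2) and (10),
$$\|\mathbf y^v-\tfrac12\mathbf 1\|^2=O(n/\sqrt d).$$
Hence $|B_v|=O(nd^{-1/4})\le nd^{-1/5}$. So every $v$ has at most $k$ neighbors in $B_v$.

**Step 3: most neighbors have potential near $1/2$.** Let $m=1+\|\mathbf z\|_\infty$. Since $g(z_e)\ge-2\kappa m$ on $N$, equation (9) gives
$$\sum_{e\in N,\ e\ni v}\omega_e|g(z_e)|\le1+4\kappa\Gamma m.$$
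Again by (9), the vector $\nabla\Psi_v(\mathbf z)$ has coordinate $z_v-\frac12$ at $v$. At $u\ne v$, its coordinate is $1-p_u$, plus $\omega_{uv}g(z_u+z_v)$ if $u$ is a neighbor of $v$. Its norm is therefore $O(m)$, and (10) yields $\|\mathbf z-\mathbf y^v\|=O(m)$.

Consequently, only $O(\sqrt d)$ lines $u$ have $|z_u-y_u^v|>md^{-1/4}$. Put $\eta=(\log d)^{-1/4}$, and call a line $u$ *good* if $|z_u-\frac12|\le\eta m$. All but $k+O(\sqrt d)$ neighbors of $v$ are good. Since each weight is at most $(q+1)/d$,
$$\sum_{u\text{ not good}}\omega_{uv}\le\eta\qquad(v\in V).\tag{11}$$

**Step 4: closing the estimate.** Fix $v$, and let $x=z_v+\frac12+\eta m$. The good neighbors $u$ of $v$ have total weight at least $s_v-\eta>0$, and they satisfy $0<z_u+z_v\le x$. From (9) and (11),
$$g(x)\le\frac{1+2\kappa\eta m}{s_v-\eta}\le g(s_v^{1/q})+O(\eta m).$$
Since $g'\le-\kappa$, it follows that
$$z_v\ge s_v^{1/q}-\tfrac12-O(\eta m)\qquad(v\in V).\tag{12}$$

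By (9) and $p_v\ge\frac12$, some neighbor $u$ of $v$ has $g(z_u+z_v)\ge1/(2\Gamma)$, that is, $z_u+z_v\le(2\Gamma)^{1/q}$. Applying (12) to $u$ gives
$$z_v\le(2\Gamma)^{1/q}+\tfrac12+O(\eta m).$$
The two bounds show that $m\le O(1)+O(\eta m)$. As $\eta\to0$, we get $m=O(1)$.

Hence $z_e\le2(2\Gamma)^{1/q}+1+O(\eta)\le R$ for all cells, and the truncation is inactive. Now (9) and (12) give (8), with $\varepsilon_n=O(\eta)$. ∎

### An Optimality Certificate

Given $\mathbf z$ from Lemma 5, let $P_e=\omega_ez_e^{-q}$ on $N$ and $P_e=0$ elsewhere. This matrix has line sums $\mathbf p$. Put
$$D=\Big(\frac d{q+1}\Big)^{1/q},\qquad\varphi_e(x)=a_ex^\alpha+\alpha Dz_ex .$$
For $e\in N$, the function $\varphi_e$ is strictly convex on $[0,\infty)$, and its derivative vanishes at $(b_e/(Dz_e))^q=P_e$. So $P_e$ is its unique minimizer.

For every doubly stochastic $\mathbf Q$, summing the linear terms gives
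$$F(\mathbf Q)-F(\mathbf P)=\sum_e\big(\varphi_e(Q_e)-\varphi_e(P_e)\big)-\alpha D\delta\,(z_i+z_j).\tag{13}$$

### Proof of Theorem 2, Part 1

Lemma 3 gives $1<C_t<\infty$. Let $C>C_t$, and choose $\zeta>0$ such that $J_*=J(\frac12+2\zeta)$ satisfies $2J_*>1/C$. Call a cell $e=(i,j)$ *bad* if
$$0<a_e\le D\qquad\text{and}\qquad s_i^{1/q}+s_j^{1/q}\le1+2\zeta .$$

The first condition has probability at most $\tau D$. Given that it holds, $s_i$ and $s_j$ are independent sums of $n-1$ weights. For a bad cell, round $s_i^{1/q}$ and $s_j^{1/q}$ up to multiples $x,y$ of $\zeta$. There are $O(1)$ possible pairs, each with $x+y\le1+4\zeta$. By (7) and the convexity and monotonicity of $J$, each pair has probability at most $e^{2-2dJ_*}$.

Since $n\le e^{d/C}$, the expected number of bad cells is
$$O\big(ndD\,e^{-2dJ_*}\big)=O\big(d^2e^{-d(2J_*-1/C)}\big)=o(1).$$

So whp there is no bad cell, and Lemmas 4 and 5 apply. Take $\delta=0$, so that $\mathbf P$ is doubly stochastic. By (8) and (G1), $z_e\ge-1$ for all cells. If $0<a_e\le D$, then moreover $z_e\ge2\zeta-2\varepsilon_n>0$, because $e$ is not bad. Hence $a_e+\alpha Dz_e>0$ for every positive cell, and
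$$\varphi_e(x)\ge(a_e+\alpha Dz_e)\,x>0=\varphi_e(P_e)\qquad(0<x\le1).$$
Thus, for every cell, $P_e$ is the unique minimizer of $\varphi_e$ on $[0,1]$. By (13), $\mathbf P$ is the unique global minimizer of $F$. Its support is $N$. ∎

### Proof of Theorem 2, Part 2

**The case $C\le1$.** If $C<1$, each row has no negative cell with probability $n^{-C+o(1)}$, independently of the other rows. So whp some row misses $N$.

If $C=1$, each row has exactly one negative cell with probability $(1+o(1))\log n/n$, so whp such a row exists. The expected number of negative cells that are alone in both their row and their column is $n^2\tau(1-\tau)^{2n-2}=o(1)$. So whp some negative cell is alone in its row but not in its column. A plan supported in $N$ puts mass $1$ on this cell and must then vanish on another negative cell.

In both cases, no feasible plan has support $N$. Assume from now on that $1<C<C_t$. Choose $x\in(0,\frac12)$ with $2CJ(x)<1$, and put $\zeta=(1-2x)/8$.

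**Step 1: there are many weak cells.** Call $(i,j)$ *weak* if $0<a_{ij}\le1$ and $s_i,s_j\le x^q$. Let $W$ be the number of weak cells. Let $\rho_m$ be the probability that a sum of $m$ independent weights is at most $x^q$, and write $\rho=\rho_{n-1}$. By Lemma 3,
$$\mathbb EW=n^2\tau\rho^2=n^{1-2CJ(x)+o(1)}\to\infty,\qquad n\rho\to\infty.$$
A weight vanishes with probability $1-\tau$, so $\rho_{n-2}\le\rho/(1-\tau)$.

For two cells with no common line, delete the $2\times2$ submatrix they span from the four line sums. The remaining sums are independent of each other and of the two cells. So both cells are weak with probability at most $\tau^2\rho_{n-2}^4$. For two cells in a common line, the same argument gives $\tau^2\rho_{n-2}\rho^2$. Therefore
$$\mathbb EW^2\le\mathbb EW+O(n^3\tau^2\rho^3)+(1+o(1))(\mathbb EW)^2=(1+o(1))(\mathbb EW)^2 .$$
By Chebyshev's inequality, $W\ge\mathbb EW/2$ whp.

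**Step 2: some weak cell has only typical neighbors.** Call a weak cell $(i,j)$ *spoiled* if $i$ and $j$ each have at most $8d$ neighbors, and one of these neighbors $u$ has $s_u\le(1-\zeta)^q$.

Condition on row $i$ and column $j$. Each neighbor $u$ still has $n-1$ unexposed cells, so (7) applies to their sum, which is at most $s_u$. The expected number of spoiled cells is thus at most
$$\mathbb EW\cdot16d\,e^{1-dJ(1-\zeta)}=o(\mathbb EW).$$
By Markov's inequality, Step 1 and (G1), whp there is a weak cell $(i,j)$ such that every neighbor $u$ of $i$ or $j$ has $s_u^{1/q}>1-\zeta$.

**Step 3: using this cell lowers the cost.** Fix a constant $\delta\in(0,\frac12]$ with $x(1-\delta)^{-1/q}\le x+\zeta$. Lemma 5 holds simultaneously for all cells, so we may apply it to $(i,j)$ and $\delta$.

By the inequality in (8), every neighbor $u$ of $i$ has $z_u\ge\frac12-2\zeta$. By the equation in (8) at $i$, one of them has $(z_i+z_u)^{-q}\ge(1-\delta)/s_i$, and so $z_i+z_u\le x+\zeta$. Hence
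$$z_i\le x-\tfrac12+3\zeta=-\zeta.$$
In the same way, $z_j\le-\zeta$.

For a doubly stochastic $\mathbf Q$ supported in $N$, every term of the sum in (13) is non-negative. Therefore
$$F(\mathbf Q)\ge F(\mathbf P)+2\alpha\zeta\delta D.$$
On the other hand, adding mass $\delta$ to $\mathbf P$ at $(i,j)$ gives a doubly stochastic matrix of cost $F(\mathbf P)+a_{ij}\delta^\alpha\le F(\mathbf P)+1$. Since $D\to\infty$, no plan supported in $N$ is optimal for large $n$. ∎
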